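# Linear Features in Robust MDPs with Exact Tractability Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Markov decision processes (RMDPs) with many states are commonly approached by approximating the robust value function with linear features. It has been unclear for which ambiguity sets accurate features make an efficient solution possible. This paper settles the question for every fixed semialgebraic $s$-rectangular ambiguity set, assuming $\mathrm{NP}\ne\mathrm{RP}$. Let $F$ be the robust Bellman update at one state. Episodic problems are solvable in polynomial time exactly when $F$ is continuously differentiable. Discounted problems are solvable in polynomial time exactly when $F$ is affine, or, given an initial distribution that is exploratory for the features, exactly when $F$ is convex or concave. Robustness can therefore change the complexity in both directions: it can make an NP-hard planning problem polynomial, and a polynomial one NP-hard.

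## 1. Introduction

A Markov decision process (MDP) describes sequential decisions under a known model. When the model is only an estimate, an RMDP replaces it by an *ambiguity set* and minimizes the worst-case expected cost (Iyengar, 2005; Nilim & El Ghaoui, 2005). If the set is $s$-rectangular, so that nature chooses separately in each state, the optimal value satisfies a Bellman equation (Wiesemann et al., 2013). Solving this equation directly requires a pass over all states.

Wang, Ho and Petrik (2023) approach large problems with a double-loop policy gradient method. Their analysis is tabular and involves a distribution mismatch coefficient. (Its claim for arbitrary compact sets was refuted by Kitamura et al. (2026), and we do not use it.) For scalability they propose the parametric kernel

$$p_{sas'}\propto \bar p_{sas'}\exp\big(\theta^\top\phi(s')/\lambda_{sa}\big),\tag{1}$$

which is the worst case over a KL ball when the value function is linear in the features $\phi$. This proposal raises a basic question. If the features do represent the robust value function, can the RMDP be solved efficiently, however many states it has?

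As our first contribution, we give a complete answer in three settings: episodic, discounted, and discounted with an exploratory initial distribution. In each setting, one analytic property of the Bellman update separates polynomial time from NP-hardness. All lower bounds come from a single reduction, which turns an arbitrary nonlinearity of the update into a hard instance.

As our second contribution, we give a polynomial-time planner for episodic $s$-rectangular KL-robust MDPs whose one-step variances are bounded below. It needs only the optimal robust value to be approximately linear. Its adversary has the form (1), with the one-step cost added in the exponent.

Earlier guarantees for RMDPs with function approximation rely on further conditions, such as contraction of a projected update (Tamar et al., 2014) or Bellman completeness (Panaganti et al., 2022). Recent complexity studies concern tabular RMDPs (Suilen & Pérez, 2026). For ordinary MDPs with linear optimal values and a fixed number of actions, polynomially many queries suffice (Weisz et al., 2021), but Kane et al. (2022; 2023) prove computational hardness for episodic problems with noisy rewards. We borrow their idea of encoding a unique satisfying assignment in the weight vector. Their constructions are tailored to the ordinary update, and ours uses a different mechanism.

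On the positive side, Grill et al. (2019) linearize smooth Bellman updates to save samples. Foster et al. (2025) show that episodic KL-regularized MDPs with a linear optimal action-value function are learnable with resets. Our planner extends these ideas and uses the core sets of Yin et al. (2022). To our knowledge, no converse was known, and all three classifications are new.

Section 2 defines the model and Section 3 states the classification. Section 4 treats the tractable cases and Section 5 the hard ones. Proofs are in the appendices.

**Notation:** $\Delta^b$ is the probability simplex in $\mathbb R^b$, $e$ is the all-ones vector, and $e_i$ is a coordinate vector. We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$.

## 2. Notations and Settings

A *local ambiguity set* with $A$ actions and $b$ successors is a nonempty compact convex set $\mathcal U\subseteq(\mathbb R\times\Delta^b)^A$. Its *update* is

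$$F(z)=\min_{\pi\in\Delta^A}\ \max_{(r,p)\in\mathcal U}\ \sum_a\pi_a\,(r_a+p_a^\top z),\qquad z\in\mathbb R^b .\tag{2}$$

The update is monotone and satisfies $F(z+te)=F(z)+t$. Hence it is 1-Lipschitz for $\|\cdot\|_\infty$, and its gradient lies in $\Delta^b$ wherever it exists.

An RMDP has finitely many states. Each state $s$ has successors $s[1],\dots,s[b]$, costs $c_s\in\mathbb R^b$, and a local ambiguity set $\mathcal U_s$ with update $F_s$. Nature picks $(r,p)\in\mathcal U_s$ without seeing the action $a$. Then $j\sim p_a$ is drawn, the cost $r_a+c_{sj}$ is paid, and the state becomes $s[j]$. Action-dependent costs $c_{sas'}$ are covered by taking $r_a=p_a^\top c_{sa}$. The optimal robust value satisfies

$$v^\star(s)=(\mathcal Tv^\star)(s),\qquad(\mathcal Tv)(s):=F_s\big((c_{sj}+\gamma v(s[j]))_{j\le b}\big).$$

We write $z_s^\star$ for the argument of $F_s$ at $v=v^\star$. The case $A=1$ is robust policy evaluation, which is the inner problem of Wang et al. (2023).

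In the *episodic* setting, $\gamma\in(0,1]$, the states form layers $0,\dots,H$, successors lie in the next layer, and $v^\star=0$ on layer $H$. In the *discounted* setting, $\gamma<1$, all states form one layer, and $H:=\lceil1/(1-\gamma)\rceil$. The initial distribution is $\rho$.

**Assumption 2.1 (Linear features).** Each state has a feature vector $\phi(s)\in\mathbb R^m$ with $\|\phi(s)\|\le1$. For some $B\ge1$, all $|c_{sj}|$ and $|r_a|$ are at most $B$. Each layer $h$ has a vector $\theta_h^\star$ with $\|\theta^\star_h\|\le B$ such that
$$|v^\star(s)-\phi(s)^\top\theta_h^\star|\le\zeta\le1\quad\text{for all $s$ in layer $h$.}$$

In the discounted setting, let $v_\theta=\phi^\top\theta$ and $\operatorname{Res}_\theta=\mathcal Tv_\theta-v_\theta$. Let $d_\rho^{\pi,p}$ be the normalized discounted state occupancy measure.

**Assumption 2.2 (Exploratory initial distribution).** There is $D\ge1$ such that, for all $\|\theta\|\le B$, all admissible stationary $\pi$ and $p$, and both signs,
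$$\mathbb E_{d_\rho^{\pi,p}}\big[(\pm\operatorname{Res}_\theta)_+\big]\le D\,\mathbb E_\rho\big[(\pm\operatorname{Res}_\theta)_+\big]+\zeta .$$

This holds whenever the mismatch coefficient $\sup_{\pi,p}\|d^{\pi,p}_\rho/\rho\|_\infty$ of Wang et al. is at most $D$. It measures mismatch only through the features, in the spirit of Xie et al. (2021).

A planner knows $m,H,\gamma,B$, the accuracy $\epsilon\le1$, and $D$ when Assumption 2.2 is made (otherwise put $D=1$). It may sample from $\rho$. It may also query any state it has seen, which reveals that state's features, successors and costs.

**Definition 2.3 (Tractability).** Let $N=2mHBD/\epsilon$. A local ambiguity set $\mathcal U$ is *tractable* in a setting if there are a constant $k$ and a randomized planner with the following property. On every instance of that setting with $\mathcal U_s\equiv\mathcal U$ and $\zeta\le N^{-k}$, the planner estimates $\rho^\top v^\star$ within $\epsilon$ with probability at least $2/3$. Its running time is polynomial in $N$ and in the bit length of the query answers.

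A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with rational coefficients. Polytopes and ellipsoids with rational data are examples.

## 3. Classifying the Ambiguity Sets

**Theorem 3.1 (Classification).** *Let $\mathcal U$ be a semialgebraic local ambiguity set with update $F$, and suppose $\mathrm{NP}\neq\mathrm{RP}$. Under Assumption 2.1:*

1. *$\mathcal U$ is tractable in the episodic setting if and only if $F$ is continuously differentiable.*
2. *$\mathcal U$ is tractable in the discounted setting if and only if $F$ is affine.*
3. *$\mathcal U$ is tractable in the discounted setting with Assumption 2.2 if and only if $F$ is convex or concave.*

The "if" directions are unconditional. The hard instances have $\epsilon=1$ and exponentially small $\zeta$. They remain hard when the planner is given an efficient program that answers queries at all states.

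The table lists some consequences, which are verified in Appendix A.

| Local ambiguity set | Episodic | Discounted | Discounted, exploratory $\rho$ |
|---|---|---|---|
| Ordinary MDP, two actions with different transition vectors | hard | hard | tractable |
| Inner problem, ambiguous transitions and $r=0$ ($L_1$, $L_2$, $L_\infty$, KL) | hard | hard | tractable |
| Inner problem, ellipsoid in $(r,p)$ | tractable | hard | tractable |
| $(s,a)$-rectangular, two actions with disjoint successors and ambiguous transitions | hard | hard | hard |
| Small $s$-rectangular Euclidean ball in $(r,p)$ around the first row | tractable | hard | hard |

The first and last rows show that a small amount of robustness can reverse the complexity in either direction. In each row, Assumption 2.1 concerns that model's own value function.

Approximation error can also be exchanged for sampling noise.

**Corollary 3.2.** *Parts 1 and 2 remain true if $\zeta=0$ but queries return independent unbiased samples of the costs $c_{sj}$, with values in $[-B,B]$.*

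## 4. Solving the Tractable Cases

In this section the sets $\mathcal U_s$ may vary with the state and need not be semialgebraic.

### 4.1. Differentiable Updates

Backward regression can multiply the error by about $\sqrt m$ in each layer. We avoid this by regressing on complete simulated returns of the linearized updates. When the updates are smooth, errors in later layers enter these returns only at higher order.

**Assumption 4.1 (Smoothness).** There are $L\ge1$ and $\nu\in(0,1]$ such that each $F_s$ is differentiable on $\{z:\|z-z_s^\star\|_\infty<1/L\}$ and satisfies there
$$\|\nabla F_s(z)-\nabla F_s(z')\|_1\le L\|z-z'\|_\infty^\nu .$$

The planner keeps a list $\mathcal C_h$ of states for each layer, with $V_h=\mu I+\sum_{s\in\mathcal C_h}\phi(s)\phi(s)^\top$. A state of layer $h$ is *covered* if $h=H$ or $\phi(s)^\top V_h^{-1}\phi(s)\le1$.

> **Algorithm 1: Regression on linearized rollouts**
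>
> **Input:** a state $s_0$ in layer $h_0<H$, ridge parameter $\mu$, number of rollouts $M$.
>
> 1. Set $\mathcal C_{h_0}=\{s_0\}$, all other lists empty, and $\theta_H=0$.
> 2. For $h=H-1,\dots,h_0$, let $Y_s$ be the average return of $M$ rollouts from each $s\in\mathcal C_h$, and set $\theta_h=V_h^{-1}\sum_{s\in\mathcal C_h}\phi(s)Y_s$.
> 3. Output $Y_{s_0}$.
>
> **Rollout from layer $h$.** For $t=h,\dots,H-1$, at the current state $s$:
>
> - If some $s[j]$ is not covered, add it to $\mathcal C_{t+1}$ and restart Step 2.
> - Set $\hat v_j=\phi(s[j])^\top\theta_{t+1}$, $z=c_s+\gamma\hat v$ and $g=\nabla F_s(z)$. If the gradient does not exist, use any $g\in\Delta^b$.
> - Add $\gamma^{t-h}(F_s(z)-\gamma g^\top\hat v)$ to the return, and move to $s[j]$ with $j\sim g$.

**Theorem 4.2.** *Consider an episodic RMDP under Assumptions 2.1 and 4.1. For a sufficiently small constant $c_\nu>0$, put*
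$$\delta=\min\{\epsilon,\ c_\nu(mHLB)^{-2/\nu}\},\qquad\mu=\Big(\frac{\delta}{4B}\Big)^2,\qquad K=\lceil2m\log_2(2/\mu)\rceil .$$
*If $\zeta\le\delta/(8\sqrt K)$, then for a suitable $M$, Algorithm 1 satisfies $|Y_{s_0}-v^\star(s_0)|\le\epsilon$ with probability at least $1-\beta$. It uses $\tilde O(m^3H^5B^2\delta^{-2})$ evaluations of updates and their gradients, each to inverse-polynomial precision.*

*Moreover, running it with $\beta=\epsilon/(4Bb)$ at the successors of each visited state, and acting greedily, gives a policy with worst-case expected cost at most $\rho^\top v^\star+4H\epsilon$.*

### 4.2. KL Ambiguity Sets

Suppose a step produces an outcome $o$ from a finite set, with successor index $j(o)$ and cost $c_{ao}\in[-B,B]$. Nature chooses outcome distributions $q_a$ subject to $\sum_a\mathrm{KL}(q_a\|\bar q_a)\le\kappa$, where $\kappa>0$. Write $x_a(z)_o=c_{ao}+z_{j(o)}$.

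**Proposition 4.3.** *Let $\sigma\in(0,1]$. Suppose $\operatorname{Var}_q(x_a(z_s^\star))\ge\sigma^2$ for all $s$, $a$ and $q$ with $\mathrm{KL}(q\|\bar q_a)\le\kappa$. Then Assumption 4.1 holds with $\nu=1$ and $L=\operatorname{poly}(A,B,1/\sigma,\kappa,1/\kappa)$. Near $z_s^\star$, the gradient $\nabla F_s(z)$ is the successor distribution under a saddle point of the form*
$$q_{ao}\propto\bar q_{ao}\exp\big(x_a(z)_o/\lambda_{sa}\big),\qquad\pi_a\propto1/\lambda_{sa},\qquad\lambda_{sa}\in(0,\infty].$$
*The variance condition holds if $\kappa\le1/8$ and the nominal cost contains an independent fair $\pm2\sigma$ term.*

Thus the parameters in (1) determine both players, and Algorithm 1 learns them in polynomial time. The guarantee involves no mismatch coefficient and no lower bound on transition probabilities.

### 4.3. Convex and Concave Updates

The remaining positive case adapts penalized approximate linear programming (Petrik & Zilberstein, 2009; Desai et al., 2012).

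**Proposition 4.4.** *Consider a discounted RMDP under Assumptions 2.1 and 2.2. Both*
$$\min_{\|\theta\|\le B}\mathbb E_\rho\big[v_\theta+DH(\operatorname{Res}_\theta)_+\big]\quad\text{and}\quad\max_{\|\theta\|\le B}\mathbb E_\rho\big[v_\theta-DH(-\operatorname{Res}_\theta)_+\big]$$
*are within $3DH\zeta$ of $\rho^\top v^\star$. If all updates are convex, the first can be estimated in polynomial time from evaluations of the updates. If all are concave, the same holds for the second.*

## 5. Hardness of the Remaining Cases

**Definition 5.1.** Let $\eta,t\in(0,1]$. The update $F$ is *$\eta$-curved at scale $t$* if there are $z,d$ with $\|z\|_\infty\le1/\eta$ and $\|d\|_\infty\le t$, and a sign $\iota\in\{\pm1\}$, such that
$$\iota\,\big(F(z+d)+F(z-d)-2F(z)\big)\ge\eta t .$$
We call $(z,d,\iota)$ a *witness*.

We reduce from a 3-CNF formula $\Gamma$ on $n\ge4$ variables. Let $\mathcal V$ be the set of partial assignments to at most four variables, and let $m=|\mathcal V|$. Define the subspace $W\subseteq\mathbb R^{\mathcal V}$ by

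- $w_\emptyset=0$;
- $w_\alpha=w_{\alpha\cup\{i\mapsto0\}}+w_{\alpha\cup\{i\mapsto1\}}$ whenever $|\alpha|\le3$ and $i$ is unassigned in $\alpha$;
- $w_\alpha=0$ whenever $\alpha$ makes all literals of some clause false.

These are the homogeneous equations of a Sherali–Adams relaxation. Two partial assignments *conflict* if they give some variable different values.

**Lemma 5.2.** *Let $w\in W\setminus\{0\}$ and $\tau=\frac1{49}\max_\alpha w_\alpha$. Then $\tau\ge\|w\|/(735m)$. Moreover, either two partial assignments with $w_\alpha\ge\tau$ conflict, or the union of all such partial assignments is a satisfying assignment of $\Gamma$.*

In our construction, a state is essentially a vector $w\in W$, and its value is an inner product with the hidden solution. The next lemma turns a conflict into a Bellman step in which *every* successor is shorter than $w$. It therefore does not matter which player controls the transition.

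**Lemma 5.3.** *Given a witness at scale $t$ and $\lambda\in[\frac1{50},\frac{49}{50}]$, there are $u,f,f'\in\mathbb R^b$ and $\Lambda\in\mathbb R$ such that*
$$F(u)=F(u+f)=F(u+f')=0,\qquad\lambda f+(1-\lambda)f'=-\Lambda e,\qquad\iota\Lambda\ge\eta t/103,$$
*with $\|f\|_\infty,\|f'\|_\infty\le2t$ and $\|u\|_\infty\le|F(0)|+4/\eta$.*

**Theorem 5.4.** *Let $\mathcal U$ be any local ambiguity set whose update can be evaluated to $k$ bits in time polynomial in $k$ and the input length.*

1. *If $F$ is not affine and $\mathcal U$ is tractable in the discounted setting, then $\mathrm{NP}=\mathrm{RP}$.*
2. *Suppose that, for some $\eta$, a rational witness can be computed in polynomial time at every rational scale $t\in(0,1]$. If $\mathcal U$ is tractable in the episodic setting, then $\mathrm{NP}=\mathrm{RP}$.*

When $F$ bends in both directions, we can add polynomially many states whose residuals expose any incorrect value function from both sides.

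**Theorem 5.5.** *Let $\mathcal U$ be semialgebraic, with $F$ neither convex nor concave. If $\mathcal U$ is tractable in the discounted setting with Assumption 2.2, then $\mathrm{NP}=\mathrm{RP}$.*

## 6. Conclusion

Whether accurate linear features make an RMDP tractable is decided by the shape of its one-state Bellman update. The criteria are continuous differentiability for episodic problems, affinity for discounted problems, and convexity or concavity for discounted problems with an exploratory start.

Two limits of scope should be noted. Theorem 5.5 concerns Assumption 2.2, and we do not know whether hardness persists under the stronger pointwise bound on $d_\rho^{\pi,p}/\rho$. Also, our planner reads the successor list of each state it visits. Extending it to kernels that can only be sampled is left for future work.

## Appendix A. Examples of Ambiguity Sets

Throughout, $b\ge2$, the data are rational, and all sets other than KL balls are semialgebraic.

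**Ordinary MDPs.** The update is the minimum of two affine functions with different slopes. It is concave and not differentiable.

**Ambiguous transitions with $A=1$ and $r=0$.** The update is the support function of a set with more than one point. It is convex, and $F(td)+F(-td)-2F(0)$ equals $t$ times the width of the set in direction $d$. This gives witnesses at all scales. Theorem 5.4 and Proposition 4.4 therefore apply, also to KL balls.

**Two actions with disjoint successors.** Here $F=\min\{F_1,F_2\}$, where the convex functions $F_1,F_2$ depend on disjoint coordinates. Shifting the coordinates of $F_1$ by a common constant passes through a concave kink. Making the coordinates of $F_2$ large exposes any bounded part of the non-affine function $F_1$. So $F$ is not differentiable, convex or concave.

**Ellipsoids.** Let $\mathcal U=\{\bar u+E\xi:\|\xi\|\le1\}$ have nonempty interior in the affine hull of $(\mathbb R\times\Delta^b)^A$. Put $y(\pi,z)=(\pi_a(1,z))_a$. The inner maximum in (2) is $\bar u^\top y+\|E^\top y\|$.

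The range of $E$ contains all $r$-directions, so $\pi\mapsto E^\top y(\pi,z)$ is injective for every $z$. The objective is therefore smooth in $z$ and strictly convex in $\pi\in\Delta^A$. By Danskin's theorem, $F$ is continuously differentiable. For $A=1$ it is also convex and not affine.

For a Euclidean ball of radius $\kappa$ around positive transition vectors $\bar p_1\ne\bar p_2$, with $\bar z$ the average coordinate of $z$,
$$F(z)=\min_\pi\Big\{\sum_a\pi_a(\bar r_a+\bar p_a^\top z)+\kappa\|\pi\|\sqrt{1+\|z-\bar ze\|^2}\Big\}.$$
As $\kappa\to0$, this converges to a nonconvex function, so it is nonconvex for small $\kappa$. Near a point where one action is nominally strictly better, that action is the minimizer for small $\kappa$. There $F$ is convex and not affine, so $F$ is not concave.

## Appendix B. Technical Lemmas

We use three facts from Bochnak et al. (1998).

- **Quantifier elimination.** A first-order formula over the reals with rational coefficients is equivalent to a quantifier-free one with rational coefficients.
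- **Functions of one variable.** A semialgebraic function on an interval is $C^2$ outside a finite set. If it is bounded, it has one-sided limits everywhere.
- **Łojasiewicz inequality** (Proposition 2.6.2 and Theorem 2.6.6). Let $f,g$ be continuous semialgebraic functions on a closed semialgebraic set, with $f^{-1}(0)\subseteq g^{-1}(0)$. Then $|g(x)|^q\le C(1+\|x\|^2)^k|f(x)|$ for some $C$ and integers $q,k\ge1$.

In this appendix $\mathcal U$ is semialgebraic, and hence so is $F$.

**Lemma B.1.** *$F$ can be evaluated to $k$ bits in polynomial time. If $F$ is continuously differentiable, so can $\nabla F$, and Assumption 4.1 holds with constant $\nu$ and $L=\operatorname{poly}(B)$.*

*Proof.* The statements $F(z)\le x$ and $\partial_iF(z)\le x$ are equivalent to fixed quantifier-free formulas. These can be checked in polynomial time on rational inputs, so bisection applies. For the last claim, apply the Łojasiewicz inequality to $g=\|\nabla F(z)-\nabla F(z')\|_1$ and $f=\|z-z'\|_\infty$, and use $\|z_s^\star\|_\infty\le3B$. ∎

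**Lemma B.2.** *If $F$ is not continuously differentiable, then for some $\eta$ a rational witness can be computed in polynomial time at every rational scale $t\in(0,1]$.*

*Proof.* Choose an integer $Z$ such that $F$ is not $C^1$ on $O=\{\|z\|_\infty<Z-1\}$. Let
$$\Omega(t)=\max\{|F(z+d)+F(z-d)-2F(z)|:\ \|z\|_\infty\le Z,\ \|d\|_\infty\le t\}.$$
The ratio $\Omega(t)/t$ is continuous, semialgebraic and at most 2, so it has a limit as $t\downarrow0$.

Suppose the limit is zero. The Łojasiewicz inequality gives $\Omega(t)\le Ct^{1+1/q}$ on $(0,1]$. The difference quotients $Q_k(z)=2^k(F(z+2^{-k}e_i)-F(z))$ satisfy $|Q_k-Q_{k+1}|\le2^k\Omega(2^{-k-1})$ on $O$. They therefore converge uniformly to a continuous function $Q$.

On each line parallel to $e_i$, the Lipschitz function $F$ has derivative $Q$ almost everywhere in $O$. Integrating shows that $\partial_iF=Q$ throughout $O$. This holds for every $i$, which contradicts the choice of $O$.

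So the limit is positive. Since $\Omega$ is nondecreasing, $\Omega(t)\ge2\eta t$ on $(0,1]$ for some rational $\eta\le1/Z$. The lexicographically smallest maximizer $(z,d)$ is first-order definable from $t$, so bisection computes it as in Lemma B.1. Round it toward zero with coordinate errors at most $\eta t/6$. The second difference changes by at most $\eta t$, which leaves a witness. ∎

**Lemma B.3.** *If $F$ is not concave, there are an algebraic point $z$, a rational $d$ with $\|d\|_\infty\le1$, and rationals $c,t_0\in(0,1]$ with the following property. Let $G(x)=F(z+xd)$, and let $\ell_t$ be the affine function agreeing with $G$ at $\pm t$. For $0<t\le t_0$ and $|x|\le t_0$, the number $G(x)-\ell_t(x)$ has the sign of $|x|-t$ and absolute value at least $ct\,\big||x|-t\big|$. If $F$ is not convex, the same holds with the opposite sign.*

*Proof.* The restriction of $F$ to some rational line is not concave. It is piecewise $C^2$, so either its second derivative is positive on an interval, or its derivative jumps upward at an algebraic point. Center the line at a rational point of that interval, or at the jump.

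In the first case, $G''\ge2c$ on $[-t_0,t_0]$ for suitable $c,t_0$. The interpolation formula gives $G(x)-\ell_t(x)=\frac12G''(\xi)(x^2-t^2)$ for some $|\xi|\le t_0$, which proves the claim.

In the second case, $G(x)=k|x|+\text{affine}+E(x)$ with $k>0$, where $E$ is $k/4$-Lipschitz on a small interval $[-t_0,t_0]$. The difference between $E$ and its interpolant is $k/2$-Lipschitz and vanishes at $\pm t$. So $G-\ell_t$ differs from $k(|x|-t)$ by at most half the absolute value of the latter.

The nonconvex case is symmetric. ∎

## Appendix C. Proofs of Section 4

### Proof of Theorem 4.2

We have $K\le C_\nu mB^2\delta^{-\nu}$ for a constant $C_\nu$. A small enough $c_\nu$ therefore ensures
$$\sqrt K\,HL\delta^\nu\le1/4.\tag{3}$$
In particular, $\delta<1/L$. Put $Q=(HK+1)^2$ and $M=\lceil2(72BH)^2K\delta^{-2}\ln(2Q/\beta)\rceil$. Compute each $F_s(z)$, and each $g\in\Delta^b$ in $\ell_1$, to within $\xi=\delta/(16H\sqrt K)$.

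*Running time.* Adding an uncovered state more than doubles $\det V_h$. After $k$ additions, with $x=k/m$, the trace bound on the determinant gives
$$2^x\le1+x/\mu\le(1+x)/\mu\le2^{1+x/2}/\mu .$$
Hence $k\le K$. Step 2 starts at most $HK+1$ times, so there are at most $Q$ batches of $M$ rollouts. The number of evaluations is at most $QMH$.

*Invariant.* We show that, within each pass of Step 2, every processed layer $t$ satisfies
$$|\phi(s)^\top\theta_t-v^\star(s)|\le\delta\quad\text{for all covered $s$ in layer $t$.}\tag{4}$$
This is trivial for $t=H$. Suppose it holds for all $t>h$, and consider a batch started at $s\in\mathcal C_h$.

For the analysis, when a rollout reaches a state with an uncovered successor, stop it and add the discounted value $v^\star$ of that state. Given the past, these modified returns are independent and identically distributed. If the batch finishes without a restart, $Y_s$ is their average. Since $|v^\star|\le2B$, invariant (4) bounds each increment by $7B$ and each modified return by $9BH$ in absolute value.

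At a state $s'$ where the rollout continues, (4) gives $\|z-z^\star_{s'}\|_\infty\le\delta$. The expected increment plus discounted next value, minus $v^\star(s')$, equals
$$F_{s'}(z)+g^\top(z^\star_{s'}-z)-F_{s'}(z^\star_{s'}).$$
By Assumption 4.1, its absolute value is at most $L\delta^{1+\nu}+2\xi$, including numerical error. Summing over the steps bounds the bias of a modified return by $HL\delta^{1+\nu}+2H\xi$.

By Hoeffding's inequality, the sampling error exceeds $\delta/(8\sqrt K)$ with conditional probability at most $\beta/Q$. Outside that event, (3) gives
$$|Y_s-v^\star(s)|\le\frac{\delta}{\sqrt K}\Big(\frac14+\frac18+\frac18\Big)=\frac{\delta}{2\sqrt K}.\tag{5}$$

Let $E_s=Y_s-\phi(s)^\top\theta_h^\star$. Then
$$\theta_h-\theta_h^\star=V_h^{-1}\sum_{s\in\mathcal C_h}\phi(s)E_s-\mu V_h^{-1}\theta_h^\star .$$
For a covered feature vector $\phi$, we have $\sum_{s\in\mathcal C_h}(\phi^\top V_h^{-1}\phi(s))^2\le\phi^\top V_h^{-1}\phi\le1$. The Cauchy–Schwarz inequality now gives
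$$|\phi^\top(\theta_h-\theta_h^\star)|\le\sqrt K\max_s|E_s|+\sqrt\mu B\le\frac\delta2+\frac\delta8+\frac\delta4 .$$
Adding $\zeta\le\delta/8$ proves (4) for layer $h$. A union bound over the batches, and (5) at $s_0$, prove the first claim.

*Policy.* Clip the successor estimates to $[-2B,2B]$, and let $\hat z$ be the resulting estimate of $z_s^\star$. Then $\mathbb E\|\hat z-z^\star_s\|_\infty\le\epsilon+4Bb\beta=2\epsilon$. If $\pi$ attains the minimum in (2) at $\hat z$, then for all $(r,p)\in\mathcal U_s$,
$$\sum_a\pi_a(r_a+p_a^\top z_s^\star)\le v^\star(s)+2\|\hat z-z_s^\star\|_\infty .$$
Taking expectations and summing over at most $H$ steps completes the proof. ∎

### Proof of Proposition 4.3

Fix a state and consider $z$ with $\|z-z_s^\star\|_\infty<\sigma/2$. Then $\|x_a(z)\|_\infty\le X:=5B$. Standard deviation is 1-Lipschitz for $\|\cdot\|_\infty$, so the variance of $x_a(z)$ lies in $[\sigma^2/4,X^2]$ throughout the KL ball.

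*The saddle point.* We search over the value of the update, as do Ho et al. (2022). For $t\ge0$, let $q_a(t,z)\propto\bar q_a\exp(tx_a(z))$. Let $\mu_a(t,z)$ be the mean of $x_a(z)$ under it, and $k_a(t,z)$ its divergence from $\bar q_a$. Then $\partial_t\mu_a=\operatorname{Var}$ and $\partial_tk_a=t\operatorname{Var}$. While $k_a\le\kappa$, it follows that
$$\sigma^2t^2/8\le k_a\le X^2t^2/2 .$$
So $k_a$ reaches $\kappa$ at some $T_a\le T:=\sqrt{8\kappa}/\sigma$.

For $u\le\min_a\mu_a(T_a,z)$, let $t_a$ be the least $t\ge0$ with $\mu_a(t,z)\ge u$. The sum $\sum_ak_a(t_a,z)$ is continuous in $u$. It is zero for small $u$ and at least $\kappa$ at the upper endpoint. Choose $u$ at which it equals $\kappa$. Then $\sum_at_a\ge\sqrt{2\kappa}/X$. Put $\pi_a=t_a/\sum_{a'}t_{a'}$ and $q_a=q_a(t_a,z)$.

The Gibbs inequality
$$t_a\,\tilde q_a^\top x_a\le\mathrm{KL}(\tilde q_a\|\bar q_a)+\log\mathbb E_{\bar q_a}\exp(t_ax_a)$$
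is tight at $\tilde q_a=q_a$. Summing over $a$ shows that $q$ is a best response to $\pi$. All means are at least $u$, with equality when $t_a>0$, so $\pi$ is a best response to $q$. Thus $F(z)=u$, and the saddle point has the stated form with $\lambda_{sa}=1/t_a$.

*Lipschitz dependence.* Use primes for the corresponding objects at $z'$, and put $\delta=\|z-z'\|_\infty$. Then $|u-u'|\le\delta$. Changing the exponent of a Gibbs distribution by $y$ changes the distribution by at most $\|y\|_\infty$ in $\ell_1$. Hence $|\mu_a(t,z)-\mu_a(t,z')|\le(1+XT)\delta$ for $t\le T$.

If $t_a<t_a'$, then $\mu_a(t'_a,z')=u'$, and so
$$\tfrac{\sigma^2}4(t_a'-t_a)\le\mu_a(t_a',z')-\mu_a(t_a,z')\le(2+XT)\delta .$$
By symmetry, $|t_a-t_a'|\le C\delta$ with $C=4(2+XT)/\sigma^2$. Consequently,
$$\|q_a-q_a'\|_1\le(XC+T)\delta,\qquad\|\pi-\pi'\|_1\le2ACX\delta/\sqrt{2\kappa}.$$

*The gradient.* Let $g(\pi,q)$ be the successor distribution under $(\pi,q)$. The two saddle-point properties give
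$$g(\pi',q)^\top(z'-z)\le F(z')-F(z)\le g(\pi,q')^\top(z'-z).$$
So $\nabla F(z)=g(\pi,q)$. Assumption 4.1 holds with $L=\max\{2/\sigma,\ XC+T+2ACX/\sqrt{2\kappa}\}$.

*Noisy costs.* With a fair $\pm2\sigma$ term, the event $|x_a-y|\ge2\sigma$ has nominal probability at least $1/2$ for every real $y$. If $\kappa\le1/8$, Pinsker's inequality gives it probability at least $1/4$ throughout the KL ball. Hence the variance is at least $\sigma^2$. ∎

### Proof of Proposition 4.4

Fix $\theta$. Let $\pi$ be greedy for $v_\theta$, and let nature best respond to $\pi$ with continuation value $v^\star$. Let $P$ be the resulting state transition matrix. Then
$$v^\star-v_\theta\le\operatorname{Res}_\theta+\gamma P(v^\star-v_\theta).$$
Iterating and applying Assumption 2.2 gives
$$\rho^\top v^\star\le\mathbb E_\rho\big[v_\theta+DH(\operatorname{Res}_\theta)_+\big]+H\zeta .$$
At $\theta^\star$ we have $|\operatorname{Res}_{\theta^\star}|\le2\zeta$, so the objective there is at most $\rho^\top v^\star+\zeta+2DH\zeta$. This proves the first estimate.

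For the second, let $\pi$ be greedy for $v^\star$, and let nature best respond with continuation value $v_\theta$. This gives $v_\theta-v^\star\le-\operatorname{Res}_\theta+\gamma P(v_\theta-v^\star)$, and the same argument applies.

Convex updates make the first objective convex, and concave updates make the second concave. The integrands have polynomial bounds and Lipschitz constants. By Hoeffding's inequality on a net of the ball, polynomially many samples from $\rho$ approximate each objective uniformly. The ellipsoid method optimizes the sampled objective from approximate function values (Grötschel et al., 1988). ∎

## Appendix D. Proofs of Section 5

### Proof of Lemma 5.2

The values of $w$ on the at most 16 assignments to a fixed set of variables sum to $w_\emptyset=0$. Hence $\max_\alpha w_\alpha\ge\|w\|_\infty/15$, which gives the bound on $\tau$.

Call $\alpha$ *heavy* if $w_\alpha\ge\tau$, and suppose no two heavy assignments conflict. Take $\alpha$ with $w_\alpha=49\tau$, and let $I$ be its set of variables. Every other assignment $\alpha'$ to $I$ has $w_{\alpha'}<\tau$, and these values sum to $-49\tau$.

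Let $\alpha_i$ be the restriction of $\alpha$ to the variable $i$. Then $w_{\alpha_i}$ is minus the sum of $w_{\alpha'}$ over the assignments to $I$ that disagree with $\alpha$ at $i$. With $\operatorname{dist}$ the Hamming distance,
$$\sum_{i\in I}w_{\alpha_i}=-\sum_{\alpha'\ne\alpha}\operatorname{dist}(\alpha,\alpha')\,w_{\alpha'}=49\tau-\sum_{\alpha'\ne\alpha}(\operatorname{dist}(\alpha,\alpha')-1)\,w_{\alpha'}\ge32\tau,$$
because the nonnegative coefficients in the last sum add up to at most 17. Thus $w_{\alpha_i}\ge8\tau$ for some $i$.

For any set $J$ of at most three other variables, one of the at most eight extensions of $\alpha_i$ to $\{i\}\cup J$ is therefore heavy. So every variable is assigned by a heavy assignment. Likewise, the variables of each clause are all assigned by a single heavy assignment. That assignment satisfies the clause because its $w$-value is positive. Since heavy assignments do not conflict, their union satisfies $\Gamma$. ∎

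### Proof of Lemma 5.3

Write $\Lambda(x,x')=\lambda F(x)+(1-\lambda)F(x')-F(\lambda x+(1-\lambda)x')$. Expanding terms verifies the following consequence of the identity of Daróczy and Páles (1987):
$$\begin{aligned}&\Lambda\big(z-(1-\lambda)d,\ z+\lambda d\big)+\lambda\,\Lambda(z,\ z-d)+(1-\lambda)\,\Lambda(z+d,\ z)\\&\qquad=\lambda(1-\lambda)\big(F(z+d)+F(z-d)-2F(z)\big).\end{aligned}$$
The weights on the left sum to 2, and $\lambda(1-\lambda)\ge49/2500$. So one of the three pairs has $\iota\Lambda\ge\frac{49}{5000}\eta t>\eta t/103$. The strict inequality lets us find a pair $(x,x')$ with $\iota\Lambda(x,x')\ge\eta t/103$ by approximate evaluation.

Put $x^0=\lambda x+(1-\lambda)x'$ and
$$u=x^0-F(x^0)e,\qquad f=x-F(x)e-u,\qquad f'=x'-F(x')e-u .$$
The stated equalities follow from $F(y+te)=F(y)+t$. The norm bounds follow from $\|x-x'\|_\infty\le t$, $\|x^0\|_\infty\le2/\eta$, and the Lipschitz property. ∎

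### Proof of Theorem 5.4

By Valiant and Vazirani (1986), $\mathrm{NP}=\mathrm{RP}$ follows if a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula with probability at least $2/3$. Let $\Gamma$ have the unique solution $x^\star$.

A continuous function whose second differences vanish for all $\|d\|_\infty\le1$ is affine. So in part 1 there is a fixed rational witness at scale 1, for some $\eta$. We prove both parts together.

*The hidden vector.* Define $\chi\in\{0,1\}^{\mathcal V}$ by $\chi_\alpha=1$ if and only if $x^\star$ extends $\alpha$. Let $\mathcal W$ be the affine space given by the equations of $W$, with $w_\emptyset=0$ replaced by $w_\emptyset=1$. It contains $\chi$. Its minimum-norm point $\chi^0$ is computable from $\Gamma$ by linear algebra. Put
$$\vartheta=\chi-\chi^0\in W .$$
Since $\chi^0\perp W$, both $\|\vartheta\|$ and $\|\chi^0\|$ are at most $\sqrt m$.

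*States.* Let $R=\lceil10^6m/\eta\rceil$ and $\omega=1-R^{-2}$. In the discounted setting, take $\gamma=\omega$ and $R_h\equiv R$. In the episodic setting, take $\gamma=1$ and $R_h=\omega^hR$. In both cases,
$$\gamma R_{h+1}=\omega R_h.\tag{6}$$

The states of each layer are the points $y$ of a fine dyadic grid in the unit ball of $\mathbb R^{\mathcal V}$. The feature vector of $y$ is $w=\operatorname{Proj}_W(y)$. We will show that $v^\star$ is close to
$$\tilde v_h(y)=R_h\,\vartheta^\top y=(R_h\vartheta)^\top w .$$

*Transitions.* We first specify ideal costs $c_j$ and successors $y_j$, and round them afterward. Take a witness with sign $\iota$ at scale $t=R_h/R$. If $\|w\|\ge1/2$, apply Lemma 5.2 to $\iota w$. There are three cases.

**(a)** If $\|w\|<1/2$, put $y_j=w/\omega$ and $c_j=-F(0)$ for all $j$.

**(b)** If the lemma returns a satisfying assignment, that assignment is $x^\star$, so $\vartheta$ can be computed at this state. Put $y_j=0$ and $c_j=R_h\vartheta^\top w-F(0)$.

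**(c)** Otherwise the lemma returns conflicting $\alpha,\alpha'$ with $\iota w_\alpha,\iota w_{\alpha'}\in[\tau,49\tau]$, where $\tau\ge1/(1470m)$. Apply Lemma 5.3 with $\lambda=w_\alpha/(w_\alpha+w_{\alpha'})$, and put
$$\omega y_j=w+\frac{f_je_\alpha+f'_je_{\alpha'}}{R_h},\qquad c_j=u_j+\chi^0_\alpha f_j+\chi^0_{\alpha'}f'_j .$$

*The Bellman equation.* In cases (a) and (b), $\tilde v$ satisfies the equation by (6). In case (c),
$$c_j+\gamma\tilde v_{h+1}(y_j)=\tilde v_h(y)+(u+\chi_\alpha f+\chi_{\alpha'}f')_j .$$
Since $\alpha$ and $\alpha'$ conflict, at most one of $\chi_\alpha,\chi_{\alpha'}$ equals 1. The vector in parentheses is thus $u$, $u+f$ or $u+f'$, and $F$ vanishes at each. So the Bellman equation holds exactly.

*Successors stay in the ball.* In case (c), for every $j$,
$$w_\alpha f_j+w_{\alpha'}f'_j=-(w_\alpha+w_{\alpha'})\Lambda\le-2\tau\eta t/103 .$$
Using $t/R_h=1/R$ and $\eta/m\ge10^6/R$, we obtain
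$$\|\omega y_j\|^2\le1-\frac{4\tau\eta}{103R}+\frac8{R^2}\le1-\frac{18}{R^2}\le\omega^4 .$$
Hence $\|y_j\|\le\omega$. The same bound is immediate in cases (a) and (b).

*Rounding.* Choose an integer $B=O(m^2)$ that is at least $R\sqrt m$, bounds all $|r_a|$, and exceeds all ideal costs in absolute value by at least 2. In the episodic setting take $H=R^2\lceil\log_2(2^{n+1}B)\rceil$. In the discounted setting, $H=R^2$.

Let $\xi=2^{-n}/(4BH)$. Compute each cost to within $\xi$, and replace each successor by a grid point within distance $\xi$. Since $\xi\le R^{-2}$, successors remain in the ball. Polynomially many bits suffice, so every query can be answered from $\Gamma$ in deterministic polynomial time. If distinct successors are required, label each with its index $j$.

After rounding, the Bellman residual of $\tilde v$ is at most $2B\xi$ in absolute value. In the episodic setting, we also have $|\tilde v_H|\le\omega^HB\le2^{-n-1}$. Contraction in the discounted setting, and backward induction in the episodic setting, now give
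$$\|v^\star-\tilde v\|_\infty\le2B\xi H+2^{-n-1}=2^{-n}.$$
So Assumption 2.1 holds with $\theta_h^\star=R_h\vartheta$ and $\zeta=2^{-n}$. With $\epsilon=1$, the parameter $N$ is polynomial in $n$. Hence $\zeta\le N^{-k}$ for all large $n$.

*Decoding.* For each variable $i$, let $\alpha=\{i\mapsto1\}$ and start at $y=e_\alpha$ in layer 0. Its value is within $2^{-n}$ of $R(x_i^\star-\chi^0_\alpha)$. An estimate within 1 therefore determines $x^\star_i$. Taking the median of $O(\log n)$ runs for each $i$ recovers $x^\star$ with probability at least $2/3$. ∎

### Proof of Theorem 5.5

Start from the discounted instance above. Lemma B.3 supplies two lines, one for each sign, and we may take common constants $c,t_0$. Put $t=t_0/(5B)$.

For each of the two lines $(z,d)$ and each $\alpha\in\mathcal V$, add a *test state* with feature vector zero. Let
$$u=z-td-F(z-td)e,\qquad f=z+td-F(z+td)e-u .$$
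The test state has costs $u+\chi_\alpha^0f$ and successors $y_j=f_je_\alpha/(\omega R)$, rounded to within $\xi$ as before. Since $\|f\|_\infty\le4$, these successors lie well inside the unit ball. The costs are $O(\sqrt m)$ uniformly in $t$, so $B$ can be chosen in advance to bound them.

Let $\rho$ put mass $1/2$ on the previous initial state and mass $1/(4m)$ on each test state.

For $\|\theta\|\le B$, define
$$\hat\chi=\chi^0+\operatorname{Proj}_W(\theta)/R\in\mathcal W,\qquad\varrho=\max_\alpha\operatorname{dist}(\hat\chi_\alpha,\{0,1\}).$$

*Residuals at test states.* Before rounding, the residual at a test state is
$$F(u+\hat\chi_\alpha f)=G(x)-\ell_t(x),\qquad x=t(2\hat\chi_\alpha-1).$$
Here $|\hat\chi_\alpha|\le2B$, so $|x|\le t_0$. Also $\big||x|-t\big|=2t\operatorname{dist}(\hat\chi_\alpha,\{0,1\})$.

This residual vanishes at $\theta^\star=R\vartheta$, so Assumption 2.1 continues to hold. For general $\theta$, take an $\alpha$ attaining $\varrho$. By Lemma B.3, its two test states have residuals of opposite signs and absolute value at least $2ct^2\varrho$. Rounding changes a residual by at most $2B\xi$. So for both signs,
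$$\mathbb E_\rho\big[(\pm\operatorname{Res}_\theta)_+\big]\ge\frac{2ct^2\varrho-2B\xi}{4m}.\tag{7}$$

*Residuals everywhere.* Suppose $\varrho<1/3$, and round $\hat\chi$ to the nearest 0–1 vector. Each equation of $\mathcal W$ has an integer right-hand side and at most three terms, with coefficients $\pm1$. The rounded vector therefore still lies in $\mathcal W$.

A 0–1 point of $\mathcal W$ selects one assignment to each set of at most four variables. These selections are consistent and falsify no clause. By uniqueness, the point is $\chi$. Thus
$$\|\operatorname{Proj}_W(\theta)-\theta^\star\|=R\|\hat\chi-\chi\|\le R\sqrt m\,\varrho\le B\varrho .$$
If instead $\varrho\ge1/3$, this distance is at most $2B\le6B\varrho$. In both cases, every state satisfies
$$|\operatorname{Res}_\theta(s)|\le12B\varrho+2B\xi.\tag{8}$$

Set $D=24Bm/(ct^2)$, which is polynomial in $n$. Combining (7) and (8) gives
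$$\max_s|\operatorname{Res}_\theta(s)|\le D\,\mathbb E_\rho\big[(\pm\operatorname{Res}_\theta)_+\big]+2B\xi(1+D).$$
After dividing $\xi$ by $1+D$, Assumption 2.2 holds with $\zeta=2^{-n}$. Finally, $\rho^\top v^\star$ is within $2^{-n}$ of $\frac R2(x_i^\star-\chi^0_{\{i\mapsto1\}})$, and we decode as before. ∎

## Appendix E. Proofs of Section 3

### Proof of Theorem 3.1

By Lemma B.1, $F$ can be evaluated in polynomial time.

For part 1, if $F$ is continuously differentiable, apply Lemma B.1 and Theorem 4.2, and average over states sampled from $\rho$. Otherwise, apply Lemma B.2 and Theorem 5.4(2).

For part 2, if $F(z)=F(0)+g^\top z$, then $v^\star$ is the value of a Markov chain with successor distribution $g$. Truncated Monte Carlo simulation estimates it. Otherwise, apply Theorem 5.4(1).

Part 3 follows from Proposition 4.4 and Theorem 5.5. ∎

### Proof of Corollary 3.2

*Hardness.* In the instances of Theorem 5.4, set $\tilde v=0$ on the terminal layer if there is one. At each state, subtract the Bellman residual of $\tilde v$ from all costs. This changes each cost by at most $2^{1-n}$ and makes $v^\star=\tilde v$ exactly.

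Let cost samples take the values $\pm B$. A sample generated from the unmodified cost is within total variation distance $2^{-n}$ of a correct sample. A polynomial-time planner can therefore be simulated with negligible error.

*Tractability.* The affine case is unchanged. In the differentiable case, average polynomially many cost samples when a state is first queried, and store the result.

For the analysis, draw these averages in advance at all states. Replace by the true cost any average whose error exceeds a tolerance $\xi$. The resulting instance satisfies Assumption 2.1 with $\zeta=H\xi$, so Lemma B.1 and Theorem 4.2 apply for an inverse-polynomial $\xi$. By Hoeffding's inequality and a union bound over the polynomially many queries, the planner meets no replaced cost with high probability. ∎
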